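# Newton-type methods for strongly convex stochastic control with linear dynamics: the optimal order per conditional expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic control problems in a general filtration. The state follows a linear ODE with bounded random coefficients, and the random costs are convex, and strongly convex in the control. Gobet and Grangereau proved that Newton's method converges quadratically for such problems, but each of its steps hides infinitely many nested conditional expectations. We determine the worst-case error attainable with $r$ nested exact conditional expectations, all pathwise operations being free.

For unconstrained problems with bounded Lipschitz Hessians, this error is $\exp(-\Theta(\varphi^r))$, where $\varphi$ is the golden ratio. For costs of class $C^{n+1,\theta}$, the base is the root $q\in(1,2)$ of $q^{n+1}=q^n+\dots+q+\theta$. The upper bound is achieved by a new method that solves one linear backward equation per iteration. The lower bound holds for every control built from the data and $r$ nested conditional expectations, already for one scalar problem in a Brownian filtration. For linear-quadratic problems the base is $2$. With compact convex control constraints, the worst-case error is $\exp(-(1+o(1))\,r\log r)$, even for quadratic costs.

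## 1 Introduction

This paper asks how fast any iterative method can solve the problem

$$
\left.\begin{aligned}
&\mathcal J(u):=\mathbb E\Big[\int_0^T l(t,\omega,X^u_t,u_t)\,dt+\Psi(\omega,X^u_T)\Big]\\
&\text{s.t. } X^u_t=x_0+\int_0^t\alpha_su_s\,ds,\qquad u_t\in U
\end{aligned}\right\}\longrightarrow\min_u . \tag{1.1}
$$

The filtration is arbitrary and the costs are convex. The expensive operation in a probabilistic solver is the conditional expectation. Conditional expectations that do not depend on each other can be computed in parallel. Each level of *nesting* requires a further round of regression, of network training, or of inner simulation. We therefore measure the speed of a method by its accuracy at a given nesting depth.

**State of the art.** Gobet and Grangereau [GG22] extended Newton's method to the scalar unconstrained case of (1.1). For costs with bounded Lipschitz Hessians, they proved global and eventually quadratic convergence in the space of bounded processes. Their step requires the solution of a Riccati backward stochastic differential equation (BSDE). In their implementation, this takes one level of regression per time step. They single out regression errors, and the cost of training at every iteration, as obstacles.

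Limiting the nesting depth motivates the Picard scheme of Bender and Denk [BD07] for BSDEs. For optimal stopping with rewards in $[0,1]$, Chen and Goldberg [CG18] reach error $1/(r+1)$ at depth $r$. Policy iteration solves one linear equation per step. For non-degenerate Markov diffusions it converges geometrically [KŠS20], and quadratically near the solution [Gom+26]. The quadratic rate rests on parabolic smoothing, which (1.1) does not provide. For small viscosity, [Gom+26] gives a conditional convergence criterion of Nash–Moser type.

The nesting depth is the *rank* of Hoover and Keisler [HK84], who showed that each rank carries strictly more information than the previous one (see also [BLO23]). We know of no earlier determination of the rate at which this hierarchy resolves (1.1).

**Preliminary on the golden ratio.** Here is the heuristic behind our main result. Let $\varepsilon_k$ be the error of the $k$-th trajectory. To improve this trajectory with a single conditional expectation, one must use a Riccati matrix that is already available. That matrix was computed along the previous trajectory, so its error is of order $\varepsilon_{k-1}$. Hence $\varepsilon_{k+1}\approx\varepsilon_k\varepsilon_{k-1}$, which gives the order $\varphi=(1+\sqrt5)/2$.

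This order and its generalized Fibonacci analogues are classical in root finding [Tra64], as are barriers on the attainable order [BWW73]. The golden ratio also appears in Moser's inverse-free Newton method [Mos73], where a small modification restores order two [Hal75]. We prove that for (1.1) no modification can improve on $\varphi$.

**Our contributions.** Let $\mathcal E_r$ be the $L^2$ distance from the optimal control to the controls of depth at most $r$ (Definition 2.1). Under the convexity and boundedness assumptions **(Conv)** and **(Lip)** below, we obtain the following worst-case rates.

| Costs | Control set | Worst-case $\mathcal E_r$ | Theorems |
|---|---|---|---|
| Lipschitz Hessians | whole space | $\exp(-\Theta(\varphi^r))$ | 3.4, 4.3 |
| Class $C^{n+1,\theta}$, see **(Reg)** | whole space | $\exp(-\Theta(q^r))$ | 3.4, 4.3 |
| Quadratic | whole space | $\exp(-\Theta(2^r))$ | 4.4 |
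| Lipschitz gradients, or quadratic | compact convex | $\exp(-(1+o(1))\,r\log r)$ | 4.5 |

Here $q=q(n,\theta)$ is the unique root in $(1,2)$ of

$$q^{n+1}=q^n+\dots+q+\theta . \tag{1.2}$$

In the first two rows, the depth needed for accuracy $\varepsilon$ is therefore $\log\log(1/\varepsilon)/\log q$, up to an additive constant.

The upper bounds hold in every dimension, with constants independent of the filtration. In the first three rows they come from an explicit method, with no Riccati solve and no line search, which computes one finite-dimensional martingale per iteration. Each lower bound is given by a single scalar problem that works for all $r$.

Our model allows arbitrarily many exact conditional expectations at each level. It does not measure sampling cost, and it covers only methods that use the filtration through conditional expectations.

**Organization of the paper.** Section 2 gives the setting and the definition of depth. Section 3 constructs the method and proves its convergence. Section 4 proves optimality and treats quadratic costs and constraints. Three proofs are deferred to Section 5.

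**Notations.**

▷ *Probability.* The space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P)$ satisfies the usual conditions, and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Processes are progressively measurable and martingales are càdlàg.

▷ *Norms.* The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken with respect to $dt\otimes d\mathbb P$. We also set $\langle v,w\rangle_t=\mathbb E_t\int_t^Tv_s\cdot w_s\,ds$ and $[v]_t=\langle v,v\rangle_t^{1/2}$.

▷ *Polynomials.* $\mathcal P$ is the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $n$, with the Euclidean norm on coefficients. $\mathcal T_a\phi$ is the Taylor polynomial of degree $n$ of $\phi$ at $a$.

## 2 Control problem: setting, depth and preliminary results

### 2.1 Setting and assumptions

The state takes values in $\mathbb R^d$. Controls are square integrable and take values in a closed convex set $U\subset\mathbb R^{d'}$ containing $0$. The initial state $x_0$ is $\mathcal F_0$-measurable, $\alpha$ and $l$ are progressively measurable, and $\Psi$ is $\mathcal F_T$-measurable. The following conditions are uniform in $(t,\omega)$.

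**(Conv)** The functions $\Psi$ and $(x,u)\mapsto l(t,x,u)-\frac\mu2|u|^2$ are convex, with $\mu>0$.

**(Lip)** The gradients $\nabla l$ (in $(x,u)$) and $\nabla\Psi$ exist and are $L$-Lipschitz. The constant $L$ also bounds $x_0$, $\alpha$, and the values of $l,\nabla l,\Psi,\nabla\Psi$ at the origin.

**(Reg)** For an integer $n\ge1$ and some $\theta\in(0,1]$, the derivatives of orders $1,\dots,n$ of $\nabla l$ and $\nabla\Psi$ exist and are bounded by $L$. Those of order $n$ are $\theta$-Hölder with constant $L$.

Assumptions **(Conv)** and **(Lip)** are in force throughout. The setting of [GG22] corresponds to $n=\theta=1$, for which $q=\varphi$. The pathwise change of variables in [GG22, Remark 2.1] reduces dynamics with bounded linear and additive terms to (1.1).

Constants $c,C>0$ depend only on $T,L,\mu,d,d'$ and, when relevant, on $n,\theta$ or the diameter of $U$.

The functional $\mathcal J$ is continuous and strongly convex. It has a unique minimizer $u^*$, and $\mathcal J(u)-\mathcal J(u^*)\ge\frac\mu2\|u-u^*\|_2^2$. Our lower bounds on the distance to $u^*$ thus give lower bounds on the excess cost.

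### 2.2 Nesting depth

**Definition 2.1.** Let $\mathcal A_0$ be the σ-field generated by the null sets and by all the variables $x_0$, $\alpha_t$, $l(t,x,u)$, $\Psi(x)$. Set

$$\mathcal A_{r+1}=\mathcal A_r\vee\sigma\big(\mathbb E_t[Z]:\ t\le T,\ Z\text{ bounded and }\mathcal A_r\text{-measurable}\big).$$

A process $v$ has *depth at most $r$* if $v_t$ is $\mathcal A_r$-measurable for almost every $t$. We define

$$\mathcal E_r=\inf\{\|u-u^*\|_2:\ u\text{ is a control of depth at most }r\}.$$

Pathwise operations, such as integration in time or solving an ODE, do not increase the depth. A linear BSDE increases it by at most one.

**Lemma 2.2.** *Let $\Lambda$ be a bounded matrix process, $\beta$ a bounded vector process and $\xi$ a bounded $\mathcal F_T$-measurable vector. The equation $p_t=\mathbb E_t[\xi+\int_t^T(\Lambda_sp_s+\beta_s)ds]$ has the unique bounded solution*

$$p_t=\Phi_t^{-1}\Big(\mathbb E_t\Big[\Phi_T\xi+\int_0^T\Phi_s\beta_s\,ds\Big]-\int_0^t\Phi_s\beta_s\,ds\Big),\qquad\dot\Phi=\Phi\Lambda,\quad\Phi_0=I.$$

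*If $\Lambda,\beta$ have depth at most $r$ and $\xi$ is $\mathcal A_r$-measurable, then $p$ has depth at most $r+1$.*

*Proof.* By integration by parts, the equation says that $\Phi_tp_t+\int_0^t\Phi_s\beta_s\,ds$ is a martingale and that $p_T=\xi$. □

### 2.3 Optimality conditions

Start the state at time $t$ from a bounded $\mathcal F_t$-measurable $\xi$, with control $u$. The adjoint process and the gradient of the cost are

$$Y_s=\mathbb E_s\Big[\nabla\Psi(X_T)+\int_s^T\nabla_xl(\tau,X_\tau,u_\tau)\,d\tau\Big],\qquad G^{t,\xi}(u)_s=\nabla_ul(s,X_s,u_s)+\alpha_s^\top Y_s .$$

There is a constant $K>\max(L,\mu)$ such that, for two such pairs $(\xi,u)$ and $(\xi',u')$,

$$|Y_t-Y'_t|+[G^{t,\xi}(u)-G^{t,\xi'}(u')]_t\le K\big(|\xi-\xi'|+[u-u']_t\big), \tag{2.1}$$

$$\langle G^{t,\xi}(u)-G^{t,\xi}(u'),u-u'\rangle_t\ge\mu\,[u-u']_t^2 . \tag{2.2}$$

The first bound follows from **(Lip)** and the conditional Jensen inequality. For the second, put $\delta X_s=\int_t^s\alpha_\tau v_\tau\,d\tau$. Fubini's theorem gives

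$$\langle G^{t,\xi}(u),v\rangle_t=\mathbb E_t\Big[\nabla\Psi(X_T)\cdot\delta X_T+\int_t^T\nabla l(s,X_s,u_s)\cdot(\delta X_s,v_s)\,ds\Big],$$

and (2.2) follows from **(Conv)**.

Let $\hat u(t,x,y)$ minimize $a\mapsto l(t,x,a)+y\cdot\alpha_ta$ over $U$, and let $H(t,x,y)$ be the minimum. Set

$$b(t,x,y)=\alpha_t\hat u(t,x,y),\qquad f(t,x,y)=\nabla_xl(t,x,\hat u(t,x,y)),\qquad g=\nabla\Psi .$$

The maps $\hat u,b,f,g$ are uniformly Lipschitz and bounded at the origin. By convexity, $u$ is optimal if and only if $G^{t,\xi}(u)_s\cdot(a-u_s)\ge0$ for all $a\in U$, almost everywhere. This is the same as $u_s=\hat u(s,X_s,Y_s)$. The optimal state and adjoint therefore solve

$$X^*_t=x_0+\int_0^tb(s,X^*_s,Y^*_s)\,ds,\qquad Y^*_t=\mathbb E_t\Big[g(X^*_T)+\int_t^Tf(s,X^*_s,Y^*_s)\,ds\Big]. \tag{2.3}$$

The next lemma, proved in Section 5.1, will provide a starting point for the method.

**Lemma 2.3.** *Let $U=\mathbb R^{d'}$ and $\Gamma(u)=u-\mu K^{-2}G^{0,x_0}(u)$. Then $\|u^*\|_\infty\le C$ and $\|\Gamma^m(0)-u^*\|_\infty\le Ce^{-cm}$ for all $m\ge0$.*

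## 3 A Newton-type method with one conditional expectation per step

In this section $U=\mathbb R^{d'}$ and **(Reg)** holds. By the implicit function theorem, $b$ and $f$ have bounded derivatives of orders $1,\dots,n$, and those of order $n$ are uniformly $\theta$-Hölder. Moreover $(f,b)=\nabla H$, and $H$ is convex in $x$ and concave in $y$. Hence $f_x\ge0$ and $b_y\le0$ are symmetric, and $f_y=b_x^\top$.

### 3.1 Definition and interpretation of the step

The unknown is a $\mathcal P$-valued process $\pi$, which approximates the gradient of the value function near the optimal trajectory. Formally, this gradient solves a backward equation with driver

$$\mathcal N_t(p)(x)=f(t,x,p(x))+Dp(x)\,b(t,x,p(x)).$$

We take one Newton step for this equation and keep its Taylor polynomial along the current trajectory.

**Algorithm 1** (the step $\pi\mapsto(u,\pi^+)$).

1. Solve $\dot X_t=b(t,X_t,\pi_t(X_t))$ with $X_0=x_0$. Set $u_t=\hat u(t,X_t,\pi_t(X_t))$.
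2. Let $\bar f_t,\bar b_t$ be the Taylor polynomials of degree $n$ of $f(t,\cdot),b(t,\cdot)$ at $(X_t,\pi_t(X_t))$. Define $\bar{\mathcal N}_t$ from them as $\mathcal N_t$ is defined from $f,b$. Its derivative at $\pi_t$ is $\mathcal L_tw=Dw\,B_t+A_tw$, where
$$B_t(x)=\bar b_t(x,\pi_t(x)),\qquad A_t(x)=\partial_y\bar f_t(x,\pi_t(x))+D\pi_t(x)\,\partial_y\bar b_t(x,\pi_t(x)).$$
3. Solve by Lemma 2.2 the linear $\mathcal P$-valued equation
$$\pi^+_t=\mathbb E_t\Big[\mathcal T_{X_T}g+\int_t^T\mathcal T_{X_s}\big(\bar{\mathcal N}_s(\pi_s)+\mathcal L_s(\pi^+_s-\pi_s)\big)\,ds\Big]. \tag{3.1}$$

If $\pi$ has depth at most $r$, then so does $u$, and $\pi^+$ has depth at most $r+1$.

We will often recenter polynomials along a trajectory. Let $X$ be a bounded adapted process with bounded time derivative, and let $\zeta,\beta$ be bounded and $\mathcal P$-valued. By integration by parts, $w_t=\mathbb E_t[\zeta+\int_t^T\beta_s\,ds]$ holds if and only if $\tilde w_t=w_t(X_t+\cdot)$ satisfies

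$$\tilde w_t=\mathbb E_t\Big[\zeta(X_T+\cdot)+\int_t^T\big(\beta_s(X_s+\cdot)-D\tilde w_s\,\dot X_s\big)\,ds\Big]. \tag{3.2}$$

**Remark 3.1.** For $n=1$, write $\pi_t(x)=Y_t+P_t(x-X_t)$ and $\pi_t^+(x)=Y_t^++P_t^+(x-X_t)$. Let $A=f_y+Pb_y$, with all coefficients evaluated at $(X,Y)$. When $P$ is symmetric, (3.1) reads

$$Y^+_t=\mathbb E_t\Big[g(X_T)+\int_t^T\big(f+A(Y^+-Y)\big)ds\Big],$$
$$P^+_t=\mathbb E_t\Big[Dg(X_T)+\int_t^T\big(f_x-Pb_yP+AP^++P^+A^\top\big)ds\Big].$$

The first equation is a closed-loop adjoint equation, as in differential dynamic programming [JM70]. The second is one step of Kleinman's iteration [Kle68]. Neither uses the solution of the other. For larger $n$, the expansion of the feedback follows the idea of Al'brekht [Alb61].

### 3.2 The limit of the iteration

**Proposition 3.2.** *There is a $\mathcal P$-valued process $\pi^*$ with $\|\pi^*\|_\infty\le C$, $\pi^*_t(X^*_t)=Y^*_t$ and*

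$$\pi^*_t=\mathbb E_t\Big[\mathcal T_{X^*_T}g+\int_t^T\mathcal T_{X^*_s}\mathcal N_s(\pi^*_s)\,ds\Big]. \tag{3.3}$$

*Proof.* By Lemma 2.3, $X^*$, $\dot X^*$ and $Y^*$ are bounded. By (3.2), it suffices to find a bounded $p^*$ with $p^*(0)=Y^*$ and

$$p^*_t=\mathbb E_t\Big[\mathcal T_0\,g(X^*_T+\cdot)+\int_t^TF(s,X^*_s,p^*_s)\,ds\Big], \tag{3.4}$$

where

$$F(s,x,p)=\mathcal T_0\Big[z\mapsto f(s,x+z,p(z))+Dp(z)\big(b(s,x+z,p(z))-b(s,x,p(0))\big)\Big].$$

We solve (3.4) degree by degree. Degree $0$ is the backward equation in (2.3). Degree $1$ is the Riccati equation

$$P_t=\mathbb E_t\Big[Dg(X^*_T)+\int_t^T\big(f_x+f_yP+Pf_y^\top+Pb_yP\big)ds\Big].$$

Its solvability goes back to [Bis76], and we give a short argument. Consider a bounded symmetric solution on $[t_0,T]$. Whenever its driver is written as $AP+PA^\top+Q$, we have

$$P_t=\mathbb E_t\Big[\Phi_{t,T}Dg(X_T^*)\Phi_{t,T}^\top+\int_t^T\Phi_{t,s}Q_s\Phi_{t,s}^\top ds\Big],\qquad\partial_s\Phi_{t,s}=\Phi_{t,s}A_s,\quad\Phi_{t,t}=I.$$

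The choice $A=f_y+\frac12Pb_y$, $Q=f_x$ gives $P\ge0$. The choice $A=f_y$, $Q=f_x+Pb_yP\le f_x$ gives $P\le CI$. The contraction principle gives a symmetric solution on an interval whose length depends only on a bound for the terminal value. The two estimates then extend it to $[0,T]$.

For $j\ge2$, the part of degree $j$ of $F$ involves only the parts of $p$ of degree at most $j$, and it is affine in the part of degree $j$. Lemma 2.2 concludes the proof by induction on $j$. □

### 3.3 Local convergence with order $q$

The coefficients of the polynomial converge at different speeds. Define $\kappa_0=1$ and $\kappa_{j+1}=q\kappa_j-1$ for $0\le j\le n$. By (1.2), $\kappa_{n+1}=\theta-1$, so $\kappa_n=\theta/q>0$. Also

$$\kappa_j-\kappa_{j+1}=(2-q)q^j=1-(q-1)\kappa_j .$$

Thus $(\kappa_j)_{j\le n+1}$ is decreasing and concave, and its decrements are at most $1$. Since $q\kappa_j=\kappa_0+\kappa_{j+1}$, we obtain for indices in $\{0,\dots,n\}$:

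$$\kappa_i+\kappa_{i'}\ge q\kappa_j\quad\text{if }i+i'\le j+1,\qquad\qquad n+\theta-j\ge q\kappa_j, \tag{3.5}$$

$$\kappa_i+i-j\ge\kappa_j\quad\text{and}\quad q\kappa_i+i-j\ge q\kappa_j\qquad\text{if }i\ge j. \tag{3.6}$$

We measure the error of $\pi$ by

$$\mathsf d(\pi)=\max_{0\le j\le n}\big\|D^j(\pi-\pi^*)(X^*)\big\|_\infty^{1/\kappa_j}.$$

**Proposition 3.3.** *There is a constant $\varepsilon_0\in(0,1)$ with the following property. If $\mathsf d(\pi)\le\varepsilon\le\varepsilon_0$, then Algorithm 1 is well defined, and*

$$\|u-u^*\|_\infty\le C\varepsilon,\qquad\mathsf d(\pi^+)\le C\varepsilon^q .$$

*Proof.* *Step 1: the trajectory.* The coefficients of $\pi$ are bounded, so $\pi_t$ is uniformly Lipschitz on the unit ball around $X_t^*$. Also $|\pi_t(X^*_t)-Y^*_t|\le\varepsilon$. For small $\varepsilon_0$, Gronwall's lemma shows that $X$ never leaves this ball, and that

$$|X_t-X_t^*|+|\pi_t(X_t)-Y_t^*|+|u_t-u_t^*|\le C\varepsilon .$$

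Let $v=\pi^*-\pi$. Expanding this polynomial at $X^*_t$ and using (3.6) gives

$$|D^jv_t(X_t)|\le C\varepsilon^{\kappa_j},\qquad 0\le j\le n. \tag{3.7}$$

*Step 2: the remainders.* Let $w=\pi^+-\pi^*$. Subtracting (3.3) from (3.1) gives

$$w_t=\mathbb E_t\Big[\mathcal T_{X_T}(g-\mathcal T_{X^*_T}g)+\int_t^T\mathcal T_{X_s}\big(\mathcal L_sw_s+R^1_s+R^2_s+R^3_s\big)ds\Big], \tag{3.8}$$

with

$$R^1=\bar{\mathcal N}(\pi)+\mathcal Lv-\bar{\mathcal N}(\pi+v),\quad R^2=\bar{\mathcal N}(\pi^*)-\mathcal N(\pi^*),\quad R^3=\mathcal N(\pi^*)-\mathcal T_{X^*}\mathcal N(\pi^*).$$

We claim that, for $j\le n$, the $j$-th derivative at $X$ of each remainder and of the terminal value is $O(\varepsilon^{q\kappa_j})$.

The components of $R^1$ are finite sums of products. Each product consists of a polynomial with bounded coefficients, a component of $v$, and a component of $v$ or $Dv$. By Leibniz's rule,

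$$|D^jR^1(X)|\le C\sum_{i,i'\le n,\ i+i'\le j+1}|D^iv(X)|\,|D^{i'}v(X)|.$$

The claim for $R^1$ follows from (3.7) and (3.5).

The point $(X,\pi^*(X))$ lies within $C\varepsilon$ of the center of the expansions $\bar f,\bar b$. At this point, the derivatives of order $i\le n$ of $f-\bar f$ and $b-\bar b$ are $O(\varepsilon^{n+\theta-i})$. The chain rule gives $|D^jR^2(X)|\le C\varepsilon^{n+\theta-j}$.

The functions $\mathcal N(\pi^*)$ and $g$ are bounded in $C^{n,\theta}$ on the unit ball around $X^*$. Taylor's theorem gives the same bound $C\varepsilon^{n+\theta-j}$ for $R^3$ and for the terminal value. The second inequality in (3.5) completes the proof of the claim.

*Step 3: the error equation is triangular.* Recenter (3.8) along $X$ by (3.2). Since $\dot X_t=B_t(X_t)$, the linear part of the driver for $\tilde w_t=w_t(X_t+\cdot)$ is

$$\mathcal T_0\big[z\mapsto D\tilde w(z)\big(B(X+z)-B(X)\big)+A(X+z)\tilde w(z)\big].$$

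The factor $B(X+z)-B(X)$ vanishes at $z=0$. The parts of $\tilde w$ of degree at most $j$ therefore solve a closed linear BSDE with bounded coefficients. Lemma 2.2 and Step 2 give

$$|D^jw_t(X_t)|\le C\sum_{i\le j}\varepsilon^{q\kappa_i}\le C\varepsilon^{q\kappa_j}.$$

Expanding $w_t$ at $X_t$ and using (3.6), we get the same bound at $X_t^*$. Hence $\mathsf d(\pi^+)\le C\varepsilon^q$. □

### 3.4 Global convergence

The initialization uses gradient steps followed by Picard steps. Let $M$ be a constant bounding the solution $p^*$ of (3.4). Let $\Pi$ be the Euclidean projection of $\mathcal P$ onto $\{p:\ p(0)=0,\ |p|\le M\}$.

**Algorithm 2** (the complete method, with parameter $m$).

1. Compute the state $\tilde X$ and the adjoint $\tilde Y$ of the control $\Gamma^m(0)$.
2. Set $\psi^0=0$ and, for $i<m$,
$$\psi^{i+1}_t=\Pi\,\mathbb E_t\Big[\mathcal T_0\,g(\tilde X_T+\cdot)+\int_t^TF(s,\tilde X_s,\tilde Y_s+\psi^i_s)\,ds\Big].$$
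3. Set $\pi^0_t(x)=\tilde Y_t+\psi_t^m(x-\tilde X_t)$. For $k\ge0$, apply Algorithm 1 to $\pi^k$ to obtain $(u^k,\pi^{k+1})$.

**Theorem 3.4.** *Assume* **(Conv)**, **(Lip)**, **(Reg)** *and $U=\mathbb R^{d'}$. There are $m$ and $C$, depending only on $T,L,\mu,d,d',n,\theta$, such that the control $u^k$ of Algorithm 2 has depth at most $2m+1+k$ and*

$$\|u^k-u^*\|_\infty\le C\,2^{-q^k}\qquad(k\ge0).$$

*In particular, $\mathcal E_r\le C\exp(-cq^r)$ for all $r\ge0$.*

*Proof.* Each gradient step, the computation of $\tilde Y$, and each Picard step add one level. So $\pi^0$ has depth at most $2m+1$.

By Lemma 2.3, $(\tilde X,\tilde Y)$ is uniformly within $Ce^{-cm}$ of $(X^*,Y^*)$. By (3.4), the process $\psi^*=p^*-Y^*=\Pi p^*$ is a fixed point of the Picard map with $(X^*,Y^*)$ in place of $(\tilde X,\tilde Y)$. On bounded sets, $F(s,x,p)$ is $\theta$-Hölder in $(x,p(0))$ and Lipschitz in the other coefficients of $p$. Hence $\delta_i(t)=\sup_{s\ge t}\|\psi^i_s-\psi^*_s\|_{L^\infty(\Omega)}$ satisfies

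$$\delta_{i+1}(t)\le Ce^{-c\theta m}+C\int_t^T\delta_i(s)\,ds .$$

This gives $\delta_m(0)\le Ce^{-c\theta m}+C^m/m!$. Therefore $\mathsf d(\pi^0)\to0$ as $m\to\infty$, at a rate depending only on the listed constants.

Let $C_1\ge1$ be the constant of Proposition 3.3 and put $\lambda=C_1^{1/(q-1)}$. Choose $m$ so that $\mathsf d(\pi^0)\le\min(\varepsilon_0,1/(2\lambda))$. By induction, the errors $\mathsf d(\pi^k)$ do not increase and $\lambda\,\mathsf d(\pi^k)\le2^{-q^k}$. Proposition 3.3 then bounds $u^k-u^*$. For $r\le 2m$, the bound on $\mathcal E_r$ is given by the control $0$. □

## 4 Optimality of the order

### 4.1 Problems that hide a sign from all controls of small depth

We take $d=d'=1$, $x_0=0$ and $l=u^2/2$. Fix positive numbers $\tau_j$ with $\sum_{j\ge1}\tau_j\le1$. A control period of length $\tau_j$ acts on value functions by

$$S_j\phi(x)=\min_{a\in U}\big\{\tfrac12\tau_ja^2+\phi(x+\tau_ja)\big\}.$$

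For pairs of functions $V=(V^+,V^-)$ and $W=(W^+,W^-)$, define a new pair by

$$(V\star_jW)^\sigma=\frac12\sum_{\eta=\pm1}S_j\Big(\frac12V^\eta+\frac12W^{\sigma\eta}\Big),\qquad\sigma=\pm1. \tag{4.1}$$

As in elementary secret sharing, the sign $\sigma$ is split into two signs $\eta$ and $\sigma\eta$, each independent of $\sigma$. The controller sees both, acts, and then meets only one of them. Iterating (4.1) gives a quantitative counterpart of the examples of [HK84]. The use of complete binary trees is suggested by the description of Newton iterates through trees in [EKL10].

Let $\mathcal C$ be a convex set of convex functions satisfying **(Lip)** with a common constant. Set

$$\mathcal V_0=\mathcal C\times\mathcal C,\qquad\mathcal V_j=\operatorname{conv}\{V\star_jW:\ V,W\in\mathcal V_{j-1}\}.$$

**Lemma 4.1.** *Let $V_r\in\mathcal V_r$ for each $r\ge1$, and let $a_r^\pm$ be the minimizer defining $S_{r+1}V_r^\pm(0)$. There is a problem (1.1) in the filtration of a one-dimensional Brownian motion, with $\alpha\in\{0,1\}$ and $\Psi\in\mathcal C$, such that*

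$$\mathcal E_{r-1}^2\ge2^{-r-2}\,\tau_{r+1}\,|a_r^+-a_r^-|^2\qquad\text{for all }r\ge1 .$$

*Proof.* *Construction.* Let $t_j=1+4\sum_{i>j}\tau_i$ and $T=t_0$. *Period $j$* is the interval $[t_j,t_{j-1}]$, divided into four quarters of length $\tau_j$. Periods occur in decreasing order of $j$.

From the Brownian increments on $[0,1]$, draw $\mathsf R$ with $\mathbb P(\mathsf R=r)=2^{-r}$ for $r\ge1$. Let $\eta_j$ be the sign of the increment over the second quarter of period $j$. Set $\alpha=1$ on the third quarters of the periods $j\le\mathsf R+1$, and $\alpha=0$ elsewhere.

Set $\sigma_j=\eta_{j+1}$ for $j\ge\mathsf R$, and $Z_{\mathsf R}=V_{\mathsf R}$. For $j=\mathsf R,\dots,1$, use a decomposition $Z_j=\sum_i\lambda_i\,V_{(i)}\star_jW_{(i)}$ fixed in advance, and proceed as follows.

- In the first quarter of period $j$, draw $i$ with probabilities $(\lambda_i)$ from the Brownian increment.
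- In the fourth quarter, toss a fair coin in the same way. On heads, set $(Z_{j-1},\sigma_{j-1})=(V_{(i)},\eta_j)$. On tails, set $(Z_{j-1},\sigma_{j-1})=(W_{(i)},\sigma_j\eta_j)$.

Finally, let $\Psi=Z_0^{\sigma_0}$.

Given $\mathsf R$, there are finitely many control intervals. No relevant information arrives during any of them, so by Jensen's inequality a constant control is optimal on each. By backward induction and (4.1), the value function at time $t_j$ is $Z_j^{\sigma_j}$ for $j\le\mathsf R$. Consequently,

$$u^*=a_r^{\sigma_r}\quad\text{on }\{\mathsf R=r\},\text{ during the third quarter of period }r+1. \tag{4.2}$$

*The information of depth $k$.* Let $\mathcal G_k$ be generated by the null sets and by the Brownian increments outside the second quarters of the periods $j>k$. Put $\mathcal B_k=\mathcal G_k\vee\sigma(\sigma_k)$. In every case,

$$\sigma_k=\eta_{k+1}\,\sigma_{k+1}^{\iota_{k+1}}$$

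for a $\mathcal G_0$-measurable exponent $\iota_{k+1}\in\{0,1\}$. In particular $\mathcal B_k\subset\mathcal B_{k+1}$. The sign $\sigma_{k+1}$ is $\mathcal F_{t_{k+1}}$-measurable, and $\eta_{k+1}$ is independent of $\mathcal G_k\vee\mathcal F_{t_{k+1}}$. It follows that $\mathbb E[\sigma_k|\mathcal G_k]=0$.

We claim that $\mathcal A_k\subset\mathcal B_k$. This holds for $k=0$, because $\alpha$ and $Z_0$ are $\mathcal G_0$-measurable. Any bounded $\mathcal B_k$-measurable variable can be written as

$$\xi=\xi_1+\sigma_{k+1}\eta_{k+1}\xi_2, \tag{4.3}$$

with $\xi_1$ bounded and $\mathcal G_{k+1}$-measurable, and $\xi_2$ bounded and $\mathcal G_k$-measurable. The operator $\mathbb E_t$ integrates out the increments after $t$, so it preserves $\mathcal G_{k+1}$-measurability. The conditional expectation of the last term of (4.3) is $0$ for $t\le t_{k+1}$, and $\sigma_{k+1}\mathbb E_t[\eta_{k+1}\xi_2]$ for $t\ge t_{k+1}$. Thus $\mathbb E_t\xi$ is $\mathcal B_{k+1}$-measurable, and the claim follows by induction.

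*Conclusion.* Formula (4.3) also gives

$$\mathbb E[\sigma_{k+1}\xi]=\mathbb E[\sigma_{k+1}\xi_1]+\mathbb E[\eta_{k+1}\xi_2]=0 .$$

So $\sigma_r$ is a fair sign independent of $\mathcal B_{r-1}$. If $u$ has depth at most $r-1$, then for almost every $t$,

$$\mathbb E\big[\mathbf 1_{\mathsf R=r}\,|u_t-a_r^{\sigma_r}|^2\big]\ge2^{-r}\,|a_r^+-a_r^-|^2/4 .$$

Integrate over the interval in (4.2). □

### 4.2 Costs of finite smoothness

Let $U=\mathbb R$. Let $\mathcal K$ be the set of smooth functions $\psi$ such that $|\psi^{(i)}|\le\frac12$ for $0\le i\le n+1$ and $\psi^{(n+1)}$ is $\theta$-Hölder with constant $\frac12$. Take $\mathcal C=\{\frac12x^2+\psi:\psi\in\mathcal K\}$. The resulting problems satisfy **(Conv)**, **(Lip)** and **(Reg)**.

We first remove the quadratic part. Choose the $\tau_j$ so that $c_j=1+\tau_1+\dots+\tau_j$ satisfies $1/c_j=\frac12+2^{-j-1}$. Then $\sum_j\tau_j=1$, and

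$$h_j:=1/c_{j-1}-1/c_j=2^{-j-1}\le\tau_j .$$

Completing the square gives

$$S_j\Big[\frac{x^2}{2c_{j-1}}+\phi\Big(\frac x{c_{j-1}}\Big)\Big]=\frac{x^2}{2c_j}+(Q_j\phi)\Big(\frac x{c_j}\Big),\qquad Q_j\phi(x)=\min_z\Big\{\phi(z)+\frac{(x-z)^2}{2h_j}\Big\}. \tag{4.4}$$

At $x=0$ the minimizing control is $-\phi'(z)/c_j$, where $z=-h_j\phi'(z)$.

Define $\mathcal W_j$ like $\mathcal V_j$, with $\mathcal K$ and $Q_j$ in place of $\mathcal C$ and $S_j$. By (4.4), each $W\in\mathcal W_j$ gives the pair $x^2/(2c_j)+W^\pm(x/c_j)$ in $\mathcal V_j$. We use three properties of $\mathcal W_j$, each proved by induction on $j$.

- Its functions are smooth and satisfy $|\phi''|\le(2-h_1-\dots-h_j)^{-1}\le1$. This follows from $(Q_j\phi)''(x)=\phi''(z)/(1+h_j\phi''(z))$, where $z$ is the minimizer.
- It is convex and contains the zero pair.
- It is invariant under the reflection $x\mapsto-x$, and under exchanging $W^+$ and $W^-$.

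Write $\Delta W=\frac12(W^+-W^-)$ and $\mathbb D_\rho=\{z\in\mathbb C:|z|<\rho\}$. We say that $W$ has *size $\varepsilon>0$ and radius $\rho$* if $W^\pm$ extend holomorphically from $(-\rho,\rho)$ to $\mathbb D_\rho$, and

$$(W^\pm)'(0)=\pm\varepsilon,\qquad|(W^\pm)''|\le1\ \text{ and }\ |(\Delta W)'|\le7\varepsilon\ \text{ on }\mathbb D_\rho .$$

The next lemma, proved in Section 5.2, is the core of the lower bound. A perturbation of width $\ell$ in $\mathcal K$ can have slope of order $\ell^{n+\theta}$. We pass it through $k$ levels. At level $j$, a previously constructed pair shifts it to the left or to the right, and it loses the factor $\min(1,\varepsilon_j/\ell)$.

**Lemma 4.2.** *There is $C_0=C_0(n,\theta)$ such that the following holds with $\beta_k=\exp(-C_0(k+1)^2)$. Let $k\ge0$. Suppose that, for each $0\le j<k$, the set $\mathcal W_j$ contains a pair of size $\varepsilon_j$ and radius $\rho_j$. Let $\ell\in(0,1]$ satisfy $\ell\le\beta_k\rho_j$ for all $j<k$. Then $\mathcal W_k$ contains a pair of radius $\ell$ and size at least*

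$$\beta_k\,\ell^{n+\theta}\prod_{j<k}\min(1,\varepsilon_j/\ell).$$

**Theorem 4.3.** *For every $n\ge1$ and $\theta\in(0,1]$, there is a scalar unconstrained problem in a Brownian filtration, satisfying* **(Conv)**, **(Lip)** *and* **(Reg)**, *for which*

$$\mathcal E_r\ge\exp(-Cq^r)\qquad\text{for all }r\ge0 .$$

*Proof.* Fix $\bar q\in(1,q)$ and put $y_k=Aq^k-B\bar q^{\,k}$ for $k\ge-n-2$. By (1.2),

$$y_k-\sum_{j=k-n}^{k-1}y_j-\theta y_{k-n-1}=B\bar q^{\,k}\Big(\sum_{i=1}^n\bar q^{\,-i}+\theta\bar q^{\,-n-1}-1\Big).$$

The bracket is positive because $\bar q<q$. Choose $B$ so that the right side is at least $C_0(k+1)^2$ for all $k\ge0$. Then choose $A$ so large that $y_{-n-2}\ge0$ and

$$y_{k-n-1}-y_{k-n-2}\ge C_0(k+1)^2\qquad(k\ge0). \tag{4.5}$$

We show by induction that $\mathcal W_k$ contains a pair of radius $\rho_k=e^{-y_{k-n-1}}$ and size $\varepsilon_k\ge e^{-y_k}$. By (4.5), the sequence $(y_k)$ is increasing and Lemma 4.2 applies with $\ell=\rho_k$. It gives

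$$
\begin{aligned}
-\log\varepsilon_k&\le C_0(k+1)^2+(n+\theta)y_{k-n-1}+\sum_{0\le j<k}(y_j-y_{k-n-1})_+\\
&\le C_0(k+1)^2+\theta y_{k-n-1}+\sum_{j=k-n}^{k-1}y_j\ \le\ y_k .
\end{aligned}
$$

Let $W\in\mathcal W_r$ be the pair so obtained, and let $z^\pm=-h_{r+1}(W^\pm)'(z^\pm)$. Since $|(W^\pm)''|\le1$ on $\mathbb R$, we have $\pm(W^\pm)'(z^\pm)\ge\varepsilon_r/2$. As $c_{r+1}\le2$, the corresponding controls satisfy

$$|a_r^+-a_r^-|\ge\varepsilon_r/2\ge\tfrac12\exp(-Aq^r).$$

Lemma 4.1 concludes the proof. □

### 4.3 Linear-quadratic problems

The order $q$ tends to $2$ as $n\to\infty$. No amount of smoothness gives more than $2$. In this subsection and the next we use the special case

$$(V\star_jV)^+=\tfrac12\big(S_jV^++S_jV^-\big),\qquad(V\star_jV)^-=S_j\big(\tfrac12V^++\tfrac12V^-\big). \tag{4.6}$$

**Theorem 4.4.** *Assume* **(Conv)**, **(Lip)** *and $U=\mathbb R^{d'}$, and let $l,\Psi$ be polynomials of degree at most two. Then $\mathcal E_r\le C\exp(-c\,2^r)$. Some scalar problem of this kind, in a Brownian filtration, satisfies $\mathcal E_r\ge\exp(-C\,2^r)$ for all $r\ge0$.*

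*Proof.* Run Algorithm 2 with $n=\theta=1$. The maps $f,b,g$ are affine. In (3.8), the terminal value, $R^2$ and $R^3$ therefore vanish, and $R^1=-Dv\,b_y\,v$. Lemma 2.2 gives

$$\|\pi^{k+1}-\pi^*\|_\infty\le C\|\pi^k-\pi^*\|_\infty^2 .$$

Together with the convergence proved in Theorem 3.4, this yields the upper bound.

For the lower bound, take $\tau_j=2^{-j}$ and $\mathcal C=\{\frac P2(x-1)^2:\frac12\le P\le1\}$. Let $V_0$ have coefficients $P_0^+=1$ and $P_0^-=\frac12$, and set $V_j=V_{j-1}\star_jV_{j-1}$. The operator $S_j$ acts on $P\in(0,1]$ by $\phi_j(P)=P/(1+\tau_jP)$, with $\phi_j'\ge\frac14$ and $\phi_j''\le-\tau_j/4$. By (4.6), $\varepsilon_j=|P_j^+-P_j^-|$ satisfies

$$\varepsilon_j\ge\tau_j\,\varepsilon_{j-1}^2/32 .$$

Hence $\varepsilon_r\ge\exp(-C2^r)$. Since $a_r^\pm=\phi_{r+1}(P_r^\pm)$, we have $|a_r^+-a_r^-|\ge\varepsilon_r/4$, and Lemma 4.1 applies. □

On a linear-quadratic problem, one full Newton step of [GG22] returns $u^*$. Theorem 4.4 thus shows that a single such step has, in general, no finite depth.

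### 4.4 Control constraints

A constraint on the control can rule out doubly exponential convergence altogether.

**Theorem 4.5.** *Assume* **(Conv)** *and* **(Lip)**, *and let $U$ be compact. Then, for $r\ge3$,*

$$\mathcal E_r\le\exp(-r\log r+Cr\log\log r).$$

*Some scalar problem in a Brownian filtration, with quadratic costs and $U=[-1,0]$, satisfies these assumptions and, for all $r\ge3$,*

$$\mathcal E_r\ge\exp(-r\log r-Cr\log\log r).$$

*Proof.* The upper bound is proved in Section 5.3. For the lower bound, take $\tau_j=c/(j\log^2(j+1))$ with $\sum_j\tau_j\le1$. Let $V_0^\pm=\frac12(x\pm1)^2$ and $V_j=V_{j-1}\star_jV_{j-1}$.

For a strongly convex $C^1$ function $\phi$, the derivative $y=(S_j\phi)'(x)$ is the solution of

$$y=\phi'(x-\tau_j\bar y),\qquad\bar y=\min(\max(y,0),1), \tag{4.7}$$

and the minimizing control is $-\bar y$. By induction, the difference quotients of $(V_j^\pm)'$ lie in $[(1+\tau_1+\dots+\tau_j)^{-1},1]\subset[\frac12,1]$, and the minimizers of $V_j^\pm$ lie in $[-1,1]$.

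Let $z_j\in[-1,1]$ minimize $V_j^++V_j^-$. The two derivatives at $z_j$ are opposite, and we call their absolute value $\varepsilon_j$. If $D_j$ is the distance between the minimizers of $V_j^+$ and $V_j^-$, then

$$D_j/4\le\varepsilon_j\le D_j/2\le1,\qquad\varepsilon_0=1 .$$

Apply (4.7) at $x=z_{j-1}$. The derivative $-\varepsilon_{j-1}$ is unchanged by $S_j$. The derivative $+\varepsilon_{j-1}$ becomes a number $y$ with

$$\frac{\varepsilon_{j-1}}2\le y\le\frac{\varepsilon_{j-1}}{1+\tau_j/2}\le\Big(1-\frac{\tau_j}3\Big)\varepsilon_{j-1}. \tag{4.8}$$

By (4.6), $(V_j^+)'(z_{j-1})\le-\tau_j\varepsilon_{j-1}/6$ and $(V_j^-)'(z_{j-1})=0$. Hence $D_j\ge\tau_j\varepsilon_{j-1}/6$, and so $\varepsilon_j\ge\tau_j\varepsilon_{j-1}/24$.

Translations commute with $S_j$. We may therefore apply Lemma 4.1 to the pairs $V_r(z_r+\cdot)$, with $\mathcal C=\{\frac12x^2+\beta x+\gamma:|\beta|,|\gamma|\le2\}$. By (4.8), one of the controls $a_r^\pm$ is $0$ and the other is at most $-\varepsilon_r/2$. The result follows from $\varepsilon_r\ge\prod_{j\le r}(\tau_j/24)$. □

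## 5 Proofs

### 5.1 Proof of Lemma 2.3

The map $\Gamma$ preserves bounded processes, and $\|\Gamma(0)\|_\infty\le C$. Take bounded controls $u,u'$ and set

$$w=u-u',\qquad w^+=\Gamma(u)-\Gamma(u'),\qquad I_t=\int_0^t|w_s|\,ds,\qquad\rho=\sqrt{1-\mu^2/K^2}.$$

The two states differ at time $t$ by at most $LI_t$. On $[t,T]$ we have $G^{0,x_0}(u)=G^{t,X^u_t}(u)$. For fixed $\xi$, expanding the square and using (2.1) and (2.2) shows that $v\mapsto v-\mu K^{-2}G^{t,\xi}(v)$ is $\rho$-Lipschitz for $[\,\cdot\,]_t$. Bounding the effect of the initial state by (2.1), we get

$$[w^+]_t\le\rho\,[w]_t+CI_t .$$

The map $a\mapsto a-\mu K^{-2}\nabla_ul(t,x,a)$ is also $\rho$-Lipschitz. With the bound on the adjoint in (2.1), this gives

$$|w_t^+|\le\rho\,|w_t|+C[w]_t+CI_t .$$

Let $N_1(w)$ and $N_2(w)$ be the essential suprema of $e^{-\lambda t}|w_t|$ and $e^{-\lambda t}[w]_t$. Since $e^{-\lambda t}I_t\le N_1(w)/\lambda$, for every $A>0$ we have

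$$N_1(w^+)+AN_2(w^+)\le\Big(\rho+\frac{C(1+A)}\lambda\Big)N_1(w)+\Big(\rho+\frac CA\Big)AN_2(w).$$

Choose $A$ large, and then $\lambda$ large. The map $\Gamma$ is then a contraction for the norm $N_1+AN_2$, which is equivalent to $\|\cdot\|_\infty$. Its fixed point has zero gradient, so it is $u^*$. □

### 5.2 Proof of Lemma 4.2

Put $\delta=3^{-k}/10$ and $M=2k+2$. Take $C_0$ so large that $8M\beta_k\le\delta$ for all $k$. In this proof, $\star_j$ is defined with $Q_j$. The rescaling $\phi\mapsto\ell^{-2}\phi(\ell\,\cdot)$ commutes with every $Q_j$, and we work with rescaled functions until the last step.

*Step 1: the shifting pairs.* For $j<k$, multiply the given pair in $\mathcal W_j$ by $\frac\delta M\min(1,\ell/\varepsilon_j)$. The product is still in $\mathcal W_j$. Let $V_j$ be its rescaling. Then

$$(V_j^\pm)'(0)=\pm\gamma_j,\qquad\gamma_j=\frac\delta M\min(1,\varepsilon_j/\ell).$$

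On $\mathbb D_{1/\beta_k}$ we have $|(V_j^\pm)''|\le\delta/M$. On the same disc, the function $(\Delta V_j)'/\gamma_j-1$ is bounded by $8$ and vanishes at $0$. Integration and the Schwarz lemma give

$$|(V_j^\pm)'|\le2\delta,\qquad|(\Delta V_j)'/\gamma_j-1|\le\delta\qquad\text{on }\mathbb D_M . \tag{5.1}$$

*Step 2: the perturbation.* Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Set

$$W_0^\pm(\xi)=\pm A_0\,e^\xi\chi(\xi/M),\qquad A_0=c\,\delta\,e^{-2M}\ell^{n+\theta-1}.$$

For $i\le n+2$, the $i$-th derivative of $\ell^2W_0^\pm(\cdot/\ell)$ is bounded by $Cc\,\ell^{n+1+\theta-i}$. The bounds for $i=n+1$ and $i=n+2$ control the Hölder seminorm by $Cc$. For small $c=c(n,\theta)\le1$, the pair $W_0$ is thus the rescaling of an element of $\mathcal W_0$.

Define $W_{j+1}=V_j\star_{j+1}W_j$ for $j<k$. We claim that $W_j^\pm$ extend holomorphically to $\mathbb D_{M-2j}$, and that on this disc

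$$|(W_j^\pm)'|\le2\delta,\qquad\Delta W_j(\xi)=A_je^\xi\big(1+\omega_j(\xi)\big),\qquad|\omega_j|\le2(3^j-1)\delta, \tag{5.2}$$

where $A_{j+1}=-\frac14h_{j+1}\gamma_jA_j$. For $j=0$ this is clear.

*Step 3: induction.* Assume (5.2) for some $j<k$, and write $h=h_{j+1}\le\frac14$ and $Q=Q_{j+1}$. For $(\sigma,\sigma')\in[-1,1]^2$ let

$$\phi_{\sigma\sigma'}=\tfrac14\big((1+\sigma)V_j^++(1-\sigma)V_j^-+(1+\sigma')W_j^++(1-\sigma')W_j^-\big).$$

Then $|\phi_{\sigma\sigma'}'|\le2\delta$ on $\mathbb D_{M-2j}$. By Cauchy's estimate, $|\phi_{\sigma\sigma'}''|\le2\delta$ on $\mathbb D_{M-2j-1}$.

For $\xi\in\mathbb D_{M-2j-2}$, the map $z\mapsto\xi-h\phi_{\sigma\sigma'}'(z)$ is a contraction of the disc $|z-\xi|\le\delta/2$. Its fixed point $z$ is holomorphic in $\xi$ and smooth in $(\sigma,\sigma')$. For real $\xi$ it is real, and by strict convexity it is the minimizer in (4.4). Hence

$$Q\phi_{\sigma\sigma'}(\xi)=\phi_{\sigma\sigma'}(z)+\frac{(\xi-z)^2}{2h}$$

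extends holomorphically, with derivative $\phi_{\sigma\sigma'}'(z)$. This proves the first bound in (5.2) for $j+1$.

Differentiating in the parameters gives

$$\partial_\sigma Q\phi_{\sigma\sigma'}=\tfrac12\Delta V_j(z),\qquad\partial_{\sigma'}z=-\frac h2\,\frac{(\Delta W_j)'(z)}{1+h\phi_{\sigma\sigma'}''(z)} .$$

By (4.1), $\Delta W_{j+1}$ is a mixed difference over the corners of the square:

$$\Delta W_{j+1}(\xi)=\frac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,Q\phi_{\sigma\sigma'}(\xi)=-\frac h4\cdot\frac14\iint_{[-1,1]^2}\frac{(\Delta V_j)'(z)\,(\Delta W_j)'(z)}{1+h\phi_{\sigma\sigma'}''(z)}\,d\sigma\,d\sigma'.$$

Thus $1+\omega_{j+1}(\xi)$ is the average over the square of

$$\frac{(\Delta V_j)'(z)}{\gamma_j}\cdot e^{z-\xi}\cdot\frac1{1+h\phi_{\sigma\sigma'}''(z)}\cdot\big(1+\omega_j(z)+\omega_j'(z)\big).$$

By (5.1) and the bounds above, each of the first three factors is within $\delta$ of $1$. Cauchy's estimate gives $|\omega_j'(z)|\le\sup|\omega_j|$. As $\delta\le\frac1{10}$,

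$$|\omega_{j+1}|\le(1+\delta)^3\big(1+2\sup|\omega_j|\big)-1\le3\sup|\omega_j|+4\delta .$$

This proves (5.2) for $j+1$.

*Step 4: normalization.* For $j=k$, (5.2) holds on $\mathbb D_2$ with $|\omega_k|\le\frac15$. On $\mathbb D_1$, Cauchy's estimate gives

$$|(W_k^\pm)''|\le1,\qquad|(\Delta W_k)'(0)|\ge\tfrac35|A_k|,\qquad|(\Delta W_k)'|\le\tfrac75e\,|A_k|\le7\,|(\Delta W_k)'(0)|.$$

Replace $W_k^\pm(\xi)$ by $\frac12\big(W_k^\pm(\xi)+W_k^\mp(-\xi)\big)$. These bounds are preserved, and the two derivatives at $0$ become $\pm(\Delta W_k)'(0)$. Exchange the two functions if this number is negative, and undo the rescaling. We obtain a pair in $\mathcal W_k$ of radius $\ell$ and size at least

$$\tfrac35\,\ell\,|A_k|=\tfrac35\,c\,\delta\,e^{-2M}\,\ell^{n+\theta}\prod_{j<k}\frac{h_{j+1}\delta}{4M}\min(1,\varepsilon_j/\ell).$$

The factors that do not involve $\ell$ have product at least $\beta_k$ when $C_0$ is large. □

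### 5.3 Proof of the upper bound in Theorem 4.5

We split $[0,T]$ into short blocks and run Picard iterations on all blocks and from all initial states at once. Since $U$ is compact, $b$ is bounded.

*The decoupling map.* Let $(X^{t,\xi},Y^{t,\xi})$ be the optimal state and adjoint started from $(t,\xi)$, and set $\Theta_t(\xi)=Y_t^{t,\xi}$. If $u,u'$ are optimal for $\xi,\xi'$, the optimality conditions give

$$\langle G^{t,\xi}(u)-G^{t,\xi'}(u'),u-u'\rangle_t\le0 .$$

By (2.1) and (2.2), $\mu[u-u']_t\le K|\xi-\xi'|$. Hence, almost surely,

$$|\Theta_t(\xi)-\Theta_t(\xi')|\le C|\xi-\xi'|. \tag{5.3}$$

The optimality conditions are stable under restriction to $[s,T]$, so $Y_s^{t,\xi}=\Theta_s(X_s^{t,\xi})$. By (5.3) and Gronwall's lemma, $(X_s^{t,\xi},Y_s^{t,\xi})$ is Lipschitz in $\xi$ in the same sense. Also $|Y_s^{t,x}|\le C(1+|x|)$.

*The iteration.* Let $s_i=iT/N$ and $\nu=N^{-r}$. Let $\lfloor x\rceil$ denote coordinatewise rounding to the lattice $\nu\mathbb Z^d$. For $i<N$ and $x\in\nu\mathbb Z^d$, define processes on $[s_i,s_{i+1}]$ by $Y^{0,i,x}=0$ and

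$$X^{k,i,x}_t=x+\int_{s_i}^tb(s,X_s^{k,i,x},Y_s^{k,i,x})\,ds,$$

$$Y_t^{k+1,i,x}=\mathbb E_t\Big[\Theta^k_{i+1}\big(X_{s_{i+1}}^{k,i,x}\big)+\int_t^{s_{i+1}}f(s,X_s^{k,i,x},Y_s^{k,i,x})\,ds\Big].$$

Here $\Theta_i^k(x)=Y_{s_i}^{k,i,\lfloor x\rceil}$ for $i<N$, and $\Theta_N^k=g$. By induction, every $Y^{k,i,x}_t$ is $\mathcal A_k$-measurable.

Let $E_i^k$ be the supremum of $\|Y_t^{k,i,x}-Y_t^{s_i,x}\|_{L^\infty(\Omega)}/(1+|x|)$ over $t\in[s_i,s_{i+1}]$ and lattice points $x$. Put $E_N^k=0$. Then $E_i^0\le C$, and Gronwall's lemma gives

$$|X^{k,i,x}-X^{s_i,x}|\le C(1+|x|)E_i^k/N .$$

We also have $|X^{k,i,x}-x|\le C$. Subtracting the backward equations and using (5.3), we obtain

$$E_i^{k+1}\le C_2\big(E_i^k/N+E_{i+1}^k+\nu\big).$$

The weighted maximum $\bar E^k=\max_iN^{i-N}E_i^k$ therefore satisfies $\bar E^{k+1}\le(2C_2/N)\bar E^k+C_2\nu$. For $N\ge4C_2$ it follows that

$$\max_iE_i^r\le N^N(C/N)^r .$$

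*The control.* Define $u$ and its state $X$ block by block, by

$$u_t=\hat u\big(t,X_t,Y_t^{r,i,\lfloor X_{s_i}\rceil}\big),\qquad t\in[s_i,s_{i+1}).$$

This control has depth at most $r$, and $X$ is bounded. The Lipschitz dependence on the initial state gives

$$|u_t-u_t^*|\le C\Big(\max_iE_i^r+\nu+\sup_{s\le t}|X_s-X_s^*|\Big).$$

By Gronwall's lemma, $\|u-u^*\|_\infty\le N^N(C/N)^r$. Take $N=\lceil r/\log r\rceil$. Then $N\log N\le Cr$ and $\log N\ge\log r-\log\log r$, which proves the bound for large $r$. The remaining values $r\ge3$ are covered by enlarging $C$, since $U$ is bounded. □

## 6 Conclusion

Under **(Conv)** and **(Lip)**, the best worst-case order per nested conditional expectation for the unconstrained problem (1.1) is set by the smoothness of the costs. It is the golden ratio for Lipschitz Hessians, it increases towards two with further derivatives, and it equals two for quadratic costs. A method with one linear backward equation per step attains it in each case. With compact control constraints, the depth needed for accuracy $\varepsilon$ rises to $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

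These results concern exact conditional expectations, and the constants may grow quickly with the horizon. We have not analysed the statistical error of a regression implementation of Algorithm 2. State constraints and controlled volatility are also outside the scope of our proofs.
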